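\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{{\rm E}}
\newcommand{\bF}{\bar F}
\newcommand{\bG}{\bar G}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Four Types of Tail Dependence Curves in Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the factor model $X=\beta Y+\eps$, the coefficient of tail dependence $\lambda(\beta)$ between a stock $X$ and the market $Y$ is usually computed after a class of tails has been chosen for $Y$ and for the independent noise $\eps$. We ask which curves $\beta\mapsto\lambda(\beta)$ can occur when no class is chosen. Let $Y$ have a continuous distribution, and let $\eps$ be non-degenerate with an integrable negative part. If the limit $\lambda(\beta)$ exists for a dense set of loadings $\beta>0$, there are exactly four possibilities. In the first, both tails are regularly varying and $\lambda$ is the curve $1/(1+c\beta^{-\alpha})$ of Malevergne and Sornette. In the second, the factor has an exponential tail and $\lambda$ is obtained by exponential tilting of the noise. In the other two, $\lambda$ is a step from $0$ to $1$, or a constant equal to the mass of the noise at its upper endpoint. When $Y$ or $\eps$ is heavy-tailed, regular variation already follows if $\lambda$ exists and lies in $(0,1)$ at three loadings that belong to no common geometric progression. Two loadings do not suffice. The proof rests on a bound of Kesten's type that does not require subexponentiality.
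\end{abstract}

\section*{Introduction}

A factor model writes the return of a stock as $X=\beta Y+\eps$, where $Y$ is the market return and $\eps$ is an independent noise. Malevergne and Sornette \cite{MS} used it to compute the probability $\lambda$ that the stock makes an extreme move when the market makes an equally rare one. If $Y$ and $\eps$ have power-law tails with the same index $\alpha$, and $c$ is the ratio of the noise tail to the factor tail, they find
\begin{equation}\label{eq:MS}
\lambda(\beta)=\frac{1}{1+c\,\beta^{-\alpha}}~.
\end{equation}
They also argue that tail dependence requires a factor with wild fluctuations. This suggests a converse question. Suppose we know only that $\lambda(\beta)$ is well defined as the loading varies. Which curves are then possible, and what must the tails be?

The earlier results that we know go from the tails to the coefficient. Oh and Patton \cite{OP} treat regularly varying factor copulas. Krupskii, Huser and Genton \cite{KHG} treat Gaussian noise with factors of Pareto or Weibull type, including the exponential law. The closest and most systematic work is that of Engelke, Opitz and Wadsworth \cite{EOW}. They compute the tail dependence of two variables with a common factor for many combinations of tail classes, among them the subexponential, exponential and convolution-equivalent ones. The formulas that appear below are those of these papers, or direct analogues of them. A catalogue of classes cannot show that it is complete, however. Tails may oscillate, or alternate between regimes, and might thereby produce other curves.

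We prove that they do not. For a continuous factor and a non-degenerate noise with integrable negative part, the existence of $\lambda(\beta)$ on a dense set of loadings leaves four types of model. The regularity of the tails in the first three types is a conclusion of the theorem. If the factor or the noise is heavy-tailed, three suitably placed loadings with $0<\lambda<1$ force power laws, and with them formula (\ref{eq:MS}) at every loading.

Results that deduce regularity from the existence of a limit are called Mercerian \cite[chapter 5]{BGT}. For sums, Foss and Korshunov \cite{FK}, completing a line of work that goes back to \cite{CNW}, showed that a heavy-tailed law on the half-line is subexponential as soon as $\overline{F*F}/\bF$ has a finite limit. Jacobsen et al.\ \cite{JMRS} determine when regular variation of the output of a linear filter implies that of the input. Our problem differs from both. It involves two unknown laws, and the given limits depend only on copulas, so that no tail is known to be regular at the outset.

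Section 1 fixes the notation. Section 2 presents the classification, the result on three loadings, and their consequences. Section 3 shows by examples that every type occurs and that the condition on the three loadings is sharp. Section 4 concludes. Formal statements and proofs are in the appendices.

\section{Measures of extreme dependence and classes of tails}

\subsection{Tail dependence as a function of the loading}

Throughout, $Y$ has a continuous distribution function, and $\eps$ is independent of $Y$ and not constant. For $\beta>0$, $X=\beta Y+\eps$ and $0<u<1$, put
\begin{equation}
\lambda_u(\beta)=\Pr\{X>F_X^{-1}(u)\mid Y>F_Y^{-1}(u)\}~,\qquad
\lambda(\beta)=\lim_{u\to1}\lambda_u(\beta)~,
\end{equation}
when the limit exists. We discuss upper tails; losses are covered by changing the signs of $Y$ and $\eps$. A stock $\beta Y+\sigma\eps$ with $\sigma>0$ has coefficient $\lambda(\beta/\sigma)$. The curve $\lambda$ therefore describes any family of stocks whose noises have the same law up to scale.

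We also consider two stocks $\beta Y+\eps$ and $\beta Y+\eps'$, where $\eps'$ is a copy of $\eps$ independent of $(Y,\eps)$. The corresponding quantities for this pair are denoted by $\chi_u(\beta)$ and $\chi(\beta)$.

\subsection{Classes of tails}

We write $\bF(x)=\Pr\{Y>x\}$ and $\bG(x)=\Pr\{\eps>x\}$. A variable $Z$ is \emph{heavy-tailed} if $\E\, e^{\theta Z}=\infty$ for all $\theta>0$, and \emph{light-tailed} otherwise. An everywhere positive tail $\bF$ is
\begin{itemize}
\item[-] \emph{regularly varying} with tail index $\alpha\ge0$ if $\bF(tx)/\bF(x)\to t^{-\alpha}$ for all $t>0$;
\item[-] \emph{dominatedly varying} if $\bF(x)=O(\bF(2x))$;
\item[-] of \emph{class ${\cal L}(\gamma)$}, where $\gamma\ge 0$, if $\bF(x+t)/\bF(x)\to e^{-\gamma t}$ for all real $t$.
\end{itemize}
Here $x\to\infty$. Tails of class ${\cal L}(\gamma)$ are called exponential if $\gamma>0$ and long if $\gamma=0$. For the noise we set
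\begin{equation}
M(\theta)=\E\, e^{\theta\eps},\qquad \theta^*=\sup\{\theta\ge0: M(\theta)<\infty\},\qquad p=\Pr\{\eps=\eps^*\},
\end{equation}
where $\eps^*\le\infty$ is the upper endpoint of $\eps$. Thus $p<1$, and $p=0$ if the noise is continuous or unbounded above.

\section{Tail dependence curves of factor models}

\subsection{General result}

Suppose that $\E\,\eps^-<\infty$ and that $\lambda(\beta)$ exists for a dense set of $\beta>0$. Theorem \ref{th:1} in appendix A states that the model is of exactly one of the following types.

\begin{itemize}
\item[I.] \emph{Power type.} The tail $\bF$ is regularly varying with some index $\alpha\ge0$, the ratio $\bG/\bF$ tends to some $c\in(0,\infty)$, and (\ref{eq:MS}) holds for all $\beta>0$.

\item[II.] \emph{Exponential type.} The tail $\bF$ is of class ${\cal L}(\gamma)$ for some $\gamma>0$, and the noise is light-tailed. With $\beta_c=\gamma/\theta^*\in[0,\infty)$, we have $\lambda(\beta)=0$ for $\beta<\beta_c$ and
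\begin{equation}\label{eq:tilt}
\lambda(\beta)=\E\min\left\{1,\frac{e^{\gamma\eps/\beta}}{M(\gamma/\beta)}\right\}\qquad\mbox{for }\beta>\beta_c~.
\end{equation}

\item[III.] \emph{Step type.} The tail $\bF$ is of class ${\cal L}(0)$, and there is $\beta_c\in[0,\infty)$ such that $\lambda(\beta)=0$ for $\beta<\beta_c$ and $\lambda(\beta)=1$ for $\beta>\beta_c$.

\item[IV.] \emph{Minimal type.} $\lambda(\beta)=p$ for all $\beta>0$.
\end{itemize}

The last name reflects the inequality $\lambda_u\ge p$, which holds for every factor. For a continuous noise, type IV is tail independence at every loading. In all four cases the limit exists at every $\beta$, with the possible exception of the threshold $\beta_c$.

\subsection{How many loadings force a power law?}

Suppose now that $Y$ or $\eps$ is heavy-tailed. No moment condition is needed, and a few loadings are enough. Call a loading \emph{intermediate} if $\lambda(\beta)$ exists and lies in $(0,1)$, and put $\kappa(\beta)=1/\lambda(\beta)-1$.

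By theorem \ref{th:2}, two intermediate loadings $\beta_1\ne\beta_2$ imply that $\bF$ and $\bG$ are of the same order, and that both equal $x^{-\alpha+o(1)}$ with
\begin{equation}\label{eq:alpha}
\alpha=\frac{\log\kappa(\beta_1)-\log\kappa(\beta_2)}{\log\beta_2-\log\beta_1}~.
\end{equation}
The tail exponent of the market is thus determined by two coefficients of tail dependence and the ratio of the two loadings. If there is a third intermediate loading $\beta_3$, and $\log(\beta_3/\beta_1)/\log(\beta_2/\beta_1)$ is irrational, then the model is of type I.

The proof plays two loadings against each other. The inequality $\lambda<1$ at the larger one bounds $\bF$ from above by the tail of a geometric sum of noises. The inequality $\lambda>0$ at the smaller one bounds the tail of a \emph{dilated} copy of this sum by a multiple of $\bF$. Hence $\bF(x)\le C\bF(rx)$ for some $r>1$, which excludes decay faster than every power. The second bound is the main step (lemma \ref{lem:kesten}).

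\subsection{A zero--one law for heavy, rapidly varying factors}

Corollary 1 of \cite{MS} asserts that $\lambda=0$ for every rapidly varying factor, whatever the noise. This is too strong, as the examples of \cite{KHG,EOW} already imply. The proof treats $x$ times the hazard rate of $Y$ as bounded, whereas this product equals $\gamma x$ for the exponential law.

Corollary \ref{cor:1} gives a statement that does hold for every noise. If the factor is heavy-tailed and not dominatedly varying, \emph{at most one loading is intermediate}. This covers lognormal and stretched exponential factors. With such a market, no common noise law can give two stocks with different betas coefficients strictly between $0$ and $1$.

\subsection{A characterization of regularly varying factors}

The tail indices measured in \cite{MS} lie mostly between $3$ and $4$. For any $\alpha>1$, corollary \ref{cor:2} shows that (\ref{eq:MS}) holds for all large $\beta$ \emph{if and only if} $\bF$ is regularly varying with index $\alpha$ and $\bG/\bF\to c$. Neither heavy tails nor moments are assumed. In this range of indices, the formula therefore extends to no other model.

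\subsection{Joint tails and unobserved factors}

The coefficient $\lambda$ involves only the diagonal of the copula. Under the hypotheses of theorem \ref{th:1}, its existence nevertheless implies that the whole joint tail converges, at every loading other than $\beta_c$. Moreover, both theorems remain true when their hypotheses are placed on the coefficient $\chi$ between two stocks, so the factor need not be observed. These two facts form corollary \ref{cor:3}.

\section{Examples}

\subsection{Every type occurs}

Type I occurs for all $\alpha\ge0$ and $c>0$, by lemma \ref{lem:mult}. Type II occurs for an exponential factor and any light-tailed noise, by lemma \ref{lem:breiman}. For Gaussian noise of variance $\sigma^2$, formula (\ref{eq:tilt}) gives $\lambda(\beta)=2\Phi(-\gamma\sigma/(2\beta))$, where $\Phi$ is the standard normal distribution function. This is the stock--market analogue of a formula in \cite{KHG}.

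For type III, take $Y$ lognormal and $\eps\ge0$ with $\bG(x)\sim c\,\bF(x/\beta_c)$, where $c,\beta_c>0$. Recall that if $Y$ is subexponential and $Z\ge0$ is independent of it, with $\Pr\{Z>x\}/\bF(x)\to c'\in[0,\infty)$, then $\Pr\{Y+Z>x\}\sim(1+c')\bF(x)$ \cite[chapter 3]{FKZ}. Hence $\Pr\{Y+\eps/\beta>x\}/\bF(x)$ tends to $1$ for $\beta>\beta_c$ and to $1+c$ for $\beta=\beta_c$. For $\beta<\beta_c$ it is at least $\bG(\beta x)/\bF(x)$, which tends to infinity. By lemma \ref{lem:rep}, $\lambda$ equals $1$, $1/(1+c)$ and $0$ in these three cases. A lognormal factor with bounded noise gives $\beta_c=0$.

Type IV occurs for a Gaussian factor and any noise. Indeed, for $z_1<z_2<\eps^*$, the quantity $w(z_1)$ in (\ref{eq:sandwich}) below is at most $\bF(x-sz_1)/[\bG(z_2)\bF(x-sz_2)]$, which tends to $0$. Thus $\limsup\lambda_u\le\bG(z_1)$, and we let $z_1\uparrow\eps^*$.

\subsection{The hypotheses of theorem \ref{th:2} are needed}

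The lognormal example shows that one intermediate loading does not imply polynomial decay.

Two intermediate loadings, or even a whole geometric progression of them, do not imply regular variation. Fix $\alpha>0$ and $r>1$, put $\omega=2\pi/\log r$, and for small $\delta>0$ take
\[
\bF(x)=\bG(x)=x^{-\alpha}\,[1+\delta\sin(\omega\log x)]~,\qquad x\ge1~.
\]
By lemma \ref{lem:mult}, the limit points of $1/\lambda_u(\beta)-1$ are the numbers
\[
\beta^{-\alpha}\,\frac{1+\delta\sin(\phi+\omega\log\beta)}{1+\delta\sin\phi}~,\qquad\phi\in[0,2\pi]~.
\]
So $\lambda(\beta)$ exists exactly when $\beta$ is an integer power of $r$, and it then obeys (\ref{eq:MS}) with $c=1$. Rescaling the noise gives any other geometric progression.

Finally, three loadings do not suffice for light tails. Let $\eps$ be $0$ or $1$ with equal probabilities, and let $\bF(x)=e^{-x}(1+\delta\sin2\pi x)$ for $x\ge0$, with $\delta>0$ small. Lemma \ref{lem:rep} gives $\lambda(1/k)=\frac12+1/(1+e^k)$ for every integer $k\ge1$. The loadings $1,\frac12,\frac13$ are intermediate and lie in no geometric progression, but $\bF$ belongs to no class ${\cal L}(\gamma)$.

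\section{Concluding remarks}

Power-law and exponential tails are usually adopted in factor models because they fit the data and make the limits computable. Under the hypotheses of theorem \ref{th:1}, they are also the only factor tails for which tail dependence can vary gradually with the loading. Among heavy-tailed factors, the only gradual variation is the one in (\ref{eq:MS}).

These statements concern the limit $u\to1$. At a fixed level, a lognormal factor can produce intermediate values over a wide range of loadings, and we do not propose a statistical test.

Two questions remain open, both for light-tailed noise. We do not know whether the assumption $\E\,\eps^-<\infty$ can be removed. Nor do we know whether it is enough that $\lambda$ exist on a bounded interval of loadings, since our proof in that case lets $\beta\to\infty$.

\appendix

\section{Proof of the theorems}

\subsection{Statement}

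\begin{theorem}\label{th:1}
Suppose that
\begin{itemize}
\item[H0:] $Y$ has a continuous distribution function, and $\eps$ is independent of $Y$ and not almost surely constant;
\item[H1:] $\E\,\eps^-<\infty$;
\item[H2:] $\lambda(\beta)$ exists for all $\beta$ in a dense subset $B$ of $(0,\infty)$.
\end{itemize}
Then the model is of exactly one of the types I--IV of section 2.1. If $\eps$ is heavy-tailed, H1 can be omitted.
\end{theorem}

\begin{theorem}\label{th:2}
Suppose that H0 holds and that $Y$ or $\eps$ is heavy-tailed. Let $B_0$ be the set of $\beta>0$ for which $\lambda(\beta)$ exists and lies in $(0,1)$.
\begin{itemize}
\item[(a)] If $B_0$ contains two points $\beta_1\ne\beta_2$, then $\bF$ is dominatedly varying, $\bG/\bF$ is bounded away from $0$ and $\infty$ for large $x$, and $\log\bF(x)/\log x\to-\alpha$, with $\alpha$ given by (\ref{eq:alpha}).
\item[(b)] If $B_0$ is contained in no set $\{br^k:k\in\mathbb Z\}$ with $b>0$ and $r>1$, then the model is of type I.
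\end{itemize}
\end{theorem}

\subsection{Proof}

Hypothesis H0 is in force throughout. The letter $C$ denotes a finite constant that may change from line to line. Put $s=1/\beta$ and
\[
H_s(x)=\Pr\{Y+s\eps>x\}=\E\,\bF(x-s\eps)~.
\]
This function is continuous. For $0<H_s(x)<1$, define
\[
u=1-H_s(x)~,\qquad w(z)=\frac{\bF(x-sz)}{H_s(x)}~,\qquad W=W_{s,x}=w(\eps)~.
\]
The function $w$ is non-decreasing, and $\E\,W=1$. Letting $u\to1$ amounts to letting $x$ increase to the upper endpoint of $Y+s\eps$.

We start with a representation of $\lambda_u$. The monotonicity in $\beta$ is an instance of the ordering by regression dependence of \cite{YO}.

\begin{lemma}\label{lem:rep}
We have
\begin{equation}\label{eq:rep}
\lambda_u(\beta)=\E\min\{1,W\}=1-\tfrac12\,\E|W-1|~,
\end{equation}
and, for every real $z$,
\begin{equation}\label{eq:sandwich}
\Pr\{\eps\ge z\}\min\{1,w(z)\}\le\lambda_u(\beta)\le w(z)+\bG(z)~.
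\end{equation}
Moreover $\lambda_u(\beta)\ge p$, and $\lambda_u(\beta)$ is non-decreasing in $\beta$ for fixed $u$.
\end{lemma}

Proof: Conditioning on $\eps$ gives
\begin{equation}\label{eq:joint}
\Pr\{Y+s\eps>x,\ Y>y\}=\E\min\{\bF(x-s\eps),\bF(y)\}~.
\end{equation}
Taking $\bF(y)=1-u$ proves (\ref{eq:rep}). The bounds (\ref{eq:sandwich}) follow because $w$ is non-decreasing. If $p>0$, then $w(\eps^*)\ge\E\,W=1$, and so $\lambda_u\ge p$.

Now let $s<s'$ and $H_s(x)=H_{s'}(x')$. The function
\[
d(y)=\bG\Big(\frac{x-y}{s}\Big)-\bG\Big(\frac{x'-y}{s'}\Big)
\]
is non-positive to the left of the point where the two arguments agree, and non-negative to its right. Since $\E\,d(Y)=0$, we get $\E[d(Y);Y>y]\ge0$ for every $y$. This is the required monotonicity. $\square$

\medskip
The next two lemmas turn bounds on $\lambda_u$ into inequalities for $\bF$.

\begin{lemma}\label{lem:lower}
If $\liminf_{u\to1}\lambda_u(1/s)>p$, then $\bF$ is everywhere positive, and there are $a>0$ and $C$ such that, for all real $x$ and all $t\ge0$,
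\begin{equation}\label{eq:OL}
\bF(x-t)\le Ce^{at}\bF(x)~,\qquad \E\,\bF(x-s\eps^+)\le C\bF(x)~.
\end{equation}
\end{lemma}

Proof: Since $\bG(z)\to p$ as $z\uparrow\eps^*$, we can choose $z_1<z_2<\eps^*$ with $\bG(z_1)<\liminf\lambda_u$. By (\ref{eq:sandwich}), there is $\delta>0$ such that
\begin{equation}\label{eq:chain}
\bF(x-sz_1)\ge\delta H_s(x)\ge\delta\,\bG(z_2)\,\bF(x-sz_2)
\end{equation}
for all $x$ below and close enough to the upper endpoint $x^*$ of $Y+s\eps$. If $Y$ had a finite upper endpoint $y^*$, then $x^*=y^*+s\eps^*>y^*+sz_1$. The left side would vanish near $x^*$ while $H_s(x)>0$, which is impossible. Thus $\bF>0$ and $x^*=\infty$.

With $t_0=s(z_2-z_1)$, (\ref{eq:chain}) gives $\bF(x-t_0)\le C\bF(x)$ for large $x$. This extends to all $x$, because $\bF$ is bounded away from $0$ on every left half-line. Iteration gives the first bound in (\ref{eq:OL}). Together with (\ref{eq:chain}), it yields $H_s\le C\bF$ for large $x$, and again for all $x$. Finally, $\E\,\bF(x-s\eps^+)\le\bF(x)+H_s(x)$. $\square$

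\begin{lemma}\label{lem:upper}
Suppose that $\bF>0$ and $\limsup_{u\to1}\lambda_u(1/s)<1$. Then there are $K>0$, $\rho\in(0,1)$ and $x_0$ such that
\begin{equation}\label{eq:geom}
\bF(x)\le\sum_{n\ge0}\rho^n\Pr\{S_n>x-x_0\}\qquad\mbox{for all }x~,
\end{equation}
where $S_n$ is a sum of $n$ independent copies of $\xi=s(\eps^++K)$.
\end{lemma}

Proof: Choose $\delta\in(0,\frac12)$ such that $\lambda_u\le1-2\delta$ for $u$ near $1$, and $K>0$ such that $\Pr\{\eps\ge-K\}\ge1-\delta$. Put $\rho=(1-2\delta)/(1-\delta)$. The left inequality of (\ref{eq:sandwich}) at $z=-K$ gives $\bF(x+sK)\le\rho H_s(x)$ for large $x$. Hence, for some $x_0$ and all $x$,
\[
\bF(x)\le 1_{\{x<x_0\}}+\rho\,\E\,\bF(x-\xi)~.
\]
We iterate this inequality. The remainder after $n$ steps is at most $\rho^n$. $\square$

\medskip
To sum the series (\ref{eq:geom}), we need a bound whose growth rate in $n$ is arbitrarily close to $1$. For subexponential laws this is Kesten's bound \cite[chapter 3]{FKZ}, but we do not know that any law here is subexponential. The next lemma shows that a slight contraction of the summands can replace that assumption. The weighted norm in its proof is in the spirit of \cite{CNW}.

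\begin{lemma}\label{lem:kesten}
Let $\bF>0$, and let $\zeta\ge0$ be a heavy-tailed variable such that $\E\,\bF(x-\zeta)\le C_0\bF(x)$ for all $x$. Let $T_n=\zeta_1+\dots+\zeta_n$ be a sum of independent copies of $\zeta$. For all $q\in(0,1)$ and $\eta>0$, there is $C$ such that
\[
\E\,\bF(x-qT_n)\le C(1+\eta)^n\bF(x)\qquad\mbox{for all }n\ge0\mbox{ and all }x~.
\]
\end{lemma}

Proof: For a finite positive measure $\mu$ on $[0,\infty)$, put
\[
\|\mu\|=\sup_x\frac{1}{\bF(x)}\int\bF(x-t)\,\mu(dt)~.
\]
This quantity is subadditive, and it is submultiplicative under convolution. For a level $A>0$ to be chosen, write the law of $q\zeta$ as $\mu+\nu$, where $\mu$ comes from the event $\{\zeta\le A\}$ and $\nu$ from $\{\zeta>A\}$.

\emph{Large summands.} Fix an integer $m$ with $q\le1-1/m$. The contraction allows us to discard the smallest of $m$ summands, since $qT_m\le T_m-\min_{i\le m}\zeta_i$. Therefore
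\[
\bF(x-qT_m)\,1_{\{\zeta_1,\dots,\zeta_m>A\}}\le\sum_{i=1}^m\bF\big(x-(T_m-\zeta_i)\big)\,1_{\{\zeta_i>A\}}~.
\]
As $T_m-\zeta_i$ is independent of $\zeta_i$, taking expectations gives
\[
\|\nu^{*m}\|\le m\,C_0^{m-1}\Pr\{\zeta>A\}~.
\]
Choose $A$ so that the right side is at most $(\eta/2)^m$. Since $\|\nu\|\le C_0$, it follows that $\|\nu^{*j}\|\le C(\eta/2)^j$ for all $j\ge0$.

\emph{Small summands.} Put $\delta=A^{-1}\log(1+\eta/2)$. Because $\zeta$ is heavy-tailed, there is $z>0$ with $\Pr\{\zeta\ge z\}\ge C_0e^{-\delta z}$. From $\Pr\{\zeta\ge z\}\bF(x-z)\le C_0\bF(x)$ we obtain $\bF(x-z)\le e^{\delta z}\bF(x)$ for all $x$. By iteration, $\bF(x-t)\le e^{\delta(t+z)}\bF(x)$ for all $t\ge0$. The measure $\mu^{*j}$ has mass at most $1$ and is carried by $[0,jA]$. Hence $\|\mu^{*j}\|\le e^{\delta z}(1+\eta/2)^j$.

Combining the two estimates,
\[
\|(\mu+\nu)^{*n}\|\le\sum_{j=0}^n\binom nj\|\mu^{*(n-j)}\|\,\|\nu^{*j}\|\le C(1+\eta)^n~.\qquad\square
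\]

\begin{lemma}\label{lem:dom}
Let $Y$ or $\eps$ be heavy-tailed. Suppose that, for some $s_1<s_2$,
\[
\limsup_{u\to1}\lambda_u(1/s_1)<1\qquad\mbox{and}\qquad\liminf_{u\to1}\lambda_u(1/s_2)>0~.
\]
Then $\bF$ is dominatedly varying and $\bG=O(\bF)$.
\end{lemma}

Proof: We first show that $\eps$ is heavy-tailed. If it is not, then $Y$ is, so $\bF>0$ and lemma \ref{lem:upper} applies at $s_1$. For small $\theta>0$ we have $\rho\,\E\,e^{\theta\xi}<1$. Markov's inequality in (\ref{eq:geom}) then gives $\bF(x)=O(e^{-\theta x})$, a contradiction.

Hence $p=0$, and lemma \ref{lem:lower} applies at $s_2$. In particular $\bF>0$, and lemma \ref{lem:upper} applies at $s_1$, with $\xi=s_1(\eps^++K)$. By (\ref{eq:OL}), the variable $\zeta=s_2(\eps^++K)$ satisfies the hypotheses of lemma \ref{lem:kesten}. Choose $r\in(1,s_2/s_1)$ and $q=rs_1/s_2$, so that $q\zeta=r\xi$. Choose $\eta>0$ with $\rho(1+\eta)<1$. For all $y$,
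\[
\bF(0)\Pr\{S_n>y\}\le\E\,\bF(ry-rS_n)\le C(1+\eta)^n\,\bF(ry)~.
\]
Substitution in (\ref{eq:geom}) gives $\bF(x)\le C\bF(r(x-x_0))$. Thus $\bF(x)\le C\bF(\sqrt r\,x)$ for large $x$, and finitely many iterations give dominated variation. Lastly,
\[
\bF(0)\,\bG(x)\le\E\,\bF(s_2x-s_2\eps^+)\le C\bF(s_2x)=O(\bF(x))~.\qquad\square
\]

Once dominated variation is known, the classical argument of a single large jump applies along subsequences.

\begin{lemma}\label{lem:mult}
Let $\bF$ be dominatedly varying and $\bG=O(\bF)$. Every sequence tending to infinity has a subsequence $(x_n)$ such that, for all $t>0$,
\[
\frac{\bF(x_nt)}{\bF(x_n)}\to f(t)\in(0,\infty)~,\qquad\frac{\bG(x_nt)}{\bF(x_n)}\to g(t)\in[0,\infty)~.
\]
The functions $f$ and $g$ are non-increasing, and $f(1)=1$. If $f$ is continuous at $t$ and $g$ is continuous at $t/s$, then
\begin{equation}\label{eq:Wlim}
W_{s,x_nt}\to\frac{f(t)}{f(t)+g(t/s)}\qquad\mbox{almost surely}~.
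\end{equation}
In particular, if $\bF$ is regularly varying with index $\alpha$ and $\bG/\bF\to c$, then $W_{s,x}\to1/(1+cs^\alpha)$ as $x\to\infty$, and (\ref{eq:MS}) holds.
\end{lemma}

Proof: The subsequence exists by Helly's selection theorem. For $\delta\in(0,1)$ and $x>0$,
\begin{align*}
H_s(x)&\le\bF((1-\delta)x)+\bG((1-\delta)x/s)+\bF(\delta x)\,\bG(\delta x/s)~,\\
H_s(x)&\ge\bF((1+\delta)x)\Pr\{|s\eps|\le\delta x\}+\bG((1+\delta)x/s)\Pr\{|Y|\le\delta x\}~.
\end{align*}
The product in the first line is $o(\bF(x))$. Put $x=x_nt$, divide by $\bF(x_n)$, and let $n\to\infty$ and then $\delta\to0$. This gives $H_s(x_nt)/\bF(x_n)\to f(t)+g(t/s)$. By monotonicity and the continuity of $f$ at $t$, we also have $\bF(x_nt-sz)/\bF(x_n)\to f(t)$ for every $z$. This proves (\ref{eq:Wlim}). The last assertion is the case $f(t)=t^{-\alpha}$, $g=cf$, taken at $t=1$. $\square$

\medskip\noindent
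{\bf Proof of theorem \ref{th:2}.} Label the two loadings so that $s_1<s_2$, where $s_i=1/\beta_i$. Lemma \ref{lem:dom} applies. Let $(f,g)$ be any pair of limits given by lemma \ref{lem:mult}. For $1/s\in B_0$, write $\kappa_s=\kappa(1/s)\in(0,\infty)$. By (\ref{eq:rep}) and (\ref{eq:Wlim}),
\begin{equation}\label{eq:fg}
g(t)=\kappa_s\,f(st)
\end{equation}
for all $t$ outside a countable set. Put $f_+(t)=f(t+)$. Taking limits from the right gives
\begin{equation}\label{eq:func}
\kappa_s\,f_+(st)=\kappa_{s_1}f_+(s_1t)\qquad\mbox{for all }t>0~.
\end{equation}

(a) With $r=s_2/s_1$ and $\alpha$ as in (\ref{eq:alpha}), equation (\ref{eq:func}) at $s=s_2$ reads $f_+(rt)=r^{-\alpha}f_+(t)$. Monotonicity gives $\alpha\ge0$. Since $f_+(1)\le1\le f_+(1/r)$, we have for every integer $k\ge1$
\[
r^{-\alpha(k+1)}\le f_+(r^k)\le f(r^k)\le f_+(r^{k-1})\le r^{-\alpha(k-1)}~.
\]
The initial sequence was arbitrary, so all limit points of $\bF(r^kx)/\bF(x)$ obey these bounds. We multiply these ratios along $x=r^{kj}$, $j=1,2,\dots$, and use the monotonicity of $\bF$ between these points. It follows that all limit points of $-\log\bF(x)/\log x$ lie between $\alpha(1-1/k)$ and $\alpha(1+1/k)$. Now let $k\to\infty$. Finally, (\ref{eq:fg}) at some $t>1$ shows that $g(1)>0$ for every limit $g$. Hence $\liminf\bG/\bF>0$.

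(b) We conclude with the classical argument of incommensurable periods \cite[section 1.10]{BGT}. The set $B_0$ has at least two points, so (a) applies. The function $\varphi(t)=t^\alpha f_+(t)$ satisfies $\varphi(rt)=\varphi(t)$, and is therefore bounded away from $0$ and $\infty$. For $1/s\in B_0$, equation (\ref{eq:func}) shows that $\varphi(ts/s_1)/\varphi(t)$ is constant in $t$. By boundedness, this constant is $1$.

The multiplicative periods of $\varphi$ thus form a group that contains every such ratio $s/s_1$. By hypothesis this group is not cyclic, so it is dense in $(0,\infty)$. Being right-continuous, $\varphi$ is constant. Then $f_+$ is continuous, so $f=f_+$, and $f(1)=1$ gives $f(t)=t^{-\alpha}$. By (\ref{eq:fg}) and monotonicity, $g(t)=ct^{-\alpha}$ for all $t$, with $c=\kappa_{s_1}s_1^{-\alpha}$. Neither $\alpha$ nor $c$ depends on the subsequence. Hence $\bF$ is regularly varying and $\bG/\bF\to c$. Lemma \ref{lem:mult} gives (\ref{eq:MS}). $\square$

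\medskip
We turn to light-tailed noise, for which we use translations of $\bF$ in place of dilations. Since $\eps$ is not constant, we can fix $z_-<z_+$ with
\[
\pi_0=\min\big(\Pr\{\eps\le z_-\},\Pr\{\eps\ge z_+\}\big)>0~.
\]
For every non-decreasing function $\psi$ and every real $m$,
\begin{equation}\label{eq:spread}
\E|\psi(\eps)-m|\ge\pi_0\big[(\psi(z_+)-m)^++(m-\psi(z_-))^+\big]\ge\pi_0\,[\psi(z_+)-\psi(z_-)]~.
\end{equation}

\begin{lemma}\label{lem:light}
Let $\eps$ be light-tailed, and suppose that $\lambda(\beta_k)$ exists and exceeds $p$ along a sequence $\beta_k\to\infty$.
\begin{itemize}
\item[(i)] If $\beta_k(1-\lambda(\beta_k))\to0$, then $\bF\in{\cal L}(0)$.
\item[(ii)] Under H1, the limit $L=\lim\beta_k(1-\lambda(\beta_k))$ exists and is finite, and $\bF\in{\cal L}(\gamma)$ with $\gamma=2L/\E|\eps-\E\eps|$.
\end{itemize}
\end{lemma}

Proof: Lemma \ref{lem:lower} gives the first bound of (\ref{eq:OL}). By Helly's theorem, every sequence tending to infinity has a subsequence along which $\bF(x_n+t)/\bF(x_n)\to h(t)$ for all real $t$. The function $h$ is positive and non-increasing, $h(0)=1$, and
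\begin{equation}\label{eq:hbound}
h(t-z)\le Ce^{az^+}h(t)\qquad\mbox{for all real }t,z~.
\end{equation}
It suffices to identify every such limit $h$.

Fix $\theta>0$ with $M(2\theta)<\infty$, and consider only those $s=1/\beta_k$ for which $as\le\theta$. Put $m_s(t)=\E\,h(t-s\eps)$. By (\ref{eq:hbound}), $m_s(t)\le Ch(t)$, uniformly in $s$ and $t$. We apply (\ref{eq:rep}) at $x=x_n+t$. The bound (\ref{eq:OL}) justifies dominated convergence, and we obtain
\begin{equation}\label{eq:heq}
\E\,|h(t-s\eps)-m_s(t)|=2\,[1-\lambda(1/s)]\,m_s(t)\qquad\mbox{for all }t~.
\end{equation}

\emph{A Lipschitz bound.} Suppose that $\beta_k(1-\lambda(\beta_k))$ has a finite limit $L$. By (\ref{eq:spread}) and (\ref{eq:heq}),
\[
h(\tau-sz_+)-h(\tau-sz_-)\le C\,[1-\lambda(1/s)]\,h(\tau)\qquad\mbox{for all }\tau~.
\]
Cover an interval $[t,t']$, starting from $t$, by $\lceil(t'-t)/(s(z_+-z_-))\rceil$ consecutive intervals of the form $[\tau-sz_+,\tau-sz_-]$. For small $s$, all the points $\tau$ exceed $t-1$. Summing, and letting $k\to\infty$, we find
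\begin{equation}\label{eq:lip}
0\le h(t)-h(t')\le C\,L\,h(t-1)\,(t'-t)~.
\end{equation}
If $L=0$, then $h\equiv1$. This proves (i).

\emph{The derivative.} Assume H1. Being monotone, $h$ has a finite derivative almost everywhere. Let $t$ be a point where it does. Differentiability and (\ref{eq:hbound}) give $|h(t-z)-h(t)|\le C_t|z|e^{az^+}$ for all real $z$. The variable $|\eps|e^{\theta\eps^+}$ is integrable. Hence, as $s\to0$,
\[
\frac{h(t-s\eps)-h(t)}{s}\to-h'(t)\,\eps\qquad\mbox{in }L^1~.
\]
Dividing (\ref{eq:heq}) by $s$, we conclude that $L$ exists, is finite, and satisfies
\[
-h'(t)\,\E|\eps-\E\eps|=2L\,h(t)~.
\]
Thus $h'=-\gamma h$ almost everywhere. By (\ref{eq:lip}), $h$ is locally absolutely continuous, so $h(t)=e^{-\gamma t}$. Since $\gamma$ does not depend on the subsequence, (ii) follows. $\square$

\medskip
The remaining direct computation is Breiman's lemma \cite{B} in additive form; compare \cite[proposition 1]{EOW}.

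\begin{lemma}\label{lem:breiman}
Let $\bF\in{\cal L}(\gamma)$ with $\gamma\ge0$, and let $\eps$ be light-tailed. As $x\to\infty$, $W_{s,x}$ tends almost surely to $e^{\gamma s\eps}/M(\gamma s)$ if $\gamma s<\theta^*$, and to $0$ if $\gamma s>\theta^*$.
\end{lemma}

Proof: We have $\bF(x-s\eps)/\bF(x)\to e^{\gamma s\eps}$. If $\gamma s<\theta^*$, choose $a>\gamma$ with $as<\theta^*$. Since $\bF(x-1)\le e^a\bF(x)$ for large $x$, we have $\bF(x-t)\le Ce^{at}\bF(x)$ for all $x$ and all $t\ge0$. Dominated convergence gives $H_s/\bF\to M(\gamma s)$. If $\gamma s>\theta^*$, Fatou's lemma gives $H_s/\bF\to\infty$. $\square$

\medskip\noindent
{\bf Proof of theorem \ref{th:1}.} Suppose first that $\eps$ is light-tailed. If $\lambda=p$ on $B$, the lower bound and the monotonicity in lemma \ref{lem:rep} give $\lambda(\beta)=p$ for every $\beta$. This is type IV. Otherwise $\lambda>p$ at all large points of $B$, and lemma \ref{lem:light}(ii) gives $\bF\in{\cal L}(\gamma)$. By lemma \ref{lem:breiman} and (\ref{eq:rep}), the model is of type II if $\gamma>0$, and of type III with $\beta_c=0$ if $\gamma=0$.

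Suppose next that $\eps$ is heavy-tailed, so that $p=0$. If two points of $B$ are intermediate, then by monotonicity so are all points of $B$ between them. These lie in no geometric progression, and theorem \ref{th:2}(b) gives type I.

Otherwise $\lambda$ takes only the values $0$ and $1$ on $B$, with at most one exception. Let $\beta_c$ be the supremum of the $\beta\in B$ with $\lambda(\beta)=0$, or $0$ if there is none. By density and monotonicity, $\lambda(\beta)=0$ for every $\beta<\beta_c$ and $\lambda(\beta)=1$ for every $\beta>\beta_c$. If $\beta_c=\infty$, this is type IV. If not, fix $s$ with $\lambda(1/s)=1$. Then $\bF>0$ by lemma \ref{lem:lower}, and $\E|W-1|\to0$ by (\ref{eq:rep}). The first inequality of (\ref{eq:spread}), together with $w(z_-)\le w(z_+)$, shows that both $w(z_-)$ and $w(z_+)$ tend to $1$. Thus $\bF(x-s(z_+-z_-))/\bF(x)\to1$. Iteration and monotonicity give $\bF\in{\cal L}(0)$, and the model is of type III.

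The types exclude one another. In type III, $\lambda$ takes the value $1$, which it does in no other type. In type II, the factor is light-tailed and $\lambda(\beta)\to1$ as $\beta\to\infty$, which excludes I and IV. In type I, we have $\lambda>0=p$, which excludes IV. $\square$

\section{Proofs of the corollaries}

\subsection{First corollary}

\begin{corollary}\label{cor:1}
Assume H0, and let $Y$ be heavy-tailed with a tail that is not dominatedly varying. If $\liminf_{u\to1}\lambda_u(\beta)>0$, then $\limsup_{u\to1}\lambda_u(\beta')=1$ for every $\beta'>\beta$. In particular, at most one loading is intermediate.
\end{corollary}

Proof: Otherwise lemma \ref{lem:dom} would apply with $s_1=1/\beta'$ and $s_2=1/\beta$. $\square$

\subsection{Second corollary}

\begin{corollary}\label{cor:2}
Assume H0, and let $\alpha>1$ and $c>0$. Then $\lambda(\beta)$ exists and equals $1/(1+c\beta^{-\alpha})$ for all large $\beta$ if and only if $\bF$ is regularly varying with tail index $\alpha$ and $\bG/\bF\to c$.
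\end{corollary}

Proof: Sufficiency is the formula of \cite{MS}, contained in lemma \ref{lem:mult}. Conversely, the formula implies that $\lambda(\beta)>p$ for large $\beta$ and that $\beta(1-\lambda(\beta))\to0$. If $\eps$ were light-tailed, lemmas \ref{lem:light}(i) and \ref{lem:breiman} would give $\lambda\equiv1$, which is false. So $\eps$ is heavy-tailed, and theorem \ref{th:2}(b) gives type I. The curve determines its two parameters, which are therefore $\alpha$ and $c$. $\square$

\subsection{Third corollary}

For $\beta$ different from the threshold $\beta_c$, where there is one, define a variable $W_\beta$ as follows. In types I and III it is the constant $\lambda(\beta)$. In type II it is $e^{\gamma\eps/\beta}/M(\gamma/\beta)$ for $\beta>\beta_c$, and $0$ for $\beta<\beta_c$. In type IV it is $p^{-1}1_{\{\eps=\eps^*\}}$ if $p>0$, and $0$ if $p=0$.

\begin{corollary}\label{cor:3}
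(a) Under H0--H2, for every such $\beta$ and all $a,b>0$,
\[
\lim_{v\to0}\frac1v\Pr\{X>F_X^{-1}(1-av),\ Y>F_Y^{-1}(1-bv)\}=\E\min\{aW_\beta,b\}~.
\]
Moreover $\chi(\beta)=\E\min\{W_\beta,W'_\beta\}$, where $W'_\beta$ is an independent copy of $W_\beta$.

(b) Theorem \ref{th:1} remains true if H2 is assumed for $\chi$ in place of $\lambda$. Theorem \ref{th:2} remains true if $B_0$ and $\kappa$ are defined with $\chi$ in place of $\lambda$.
\end{corollary}

Proof: (a) We claim that $W_{s,x}\to W_\beta$ in probability as $u\to1$. In types I and II this follows from lemmas \ref{lem:mult} and \ref{lem:breiman}. When $\lambda(\beta)$ is $0$ or $1$, it follows from (\ref{eq:rep}). There remains type IV with $p>0$. There,
\[
\E[\min\{1,W\};\,\eps<\eps^*]=\lambda_u-p\to0\qquad\mbox{and}\qquad W\le w(\eps^*)\le1/p~.
\]
So $\E[W;\eps<\eps^*]\to0$, and $\E\,W=1$ gives $w(\eps^*)\to1/p$. This proves the claim.

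The first formula now follows from (\ref{eq:joint}), with $H_s(x)=av$ and $\bF(y)=bv$. For the second, put $W'=w(\eps')$. Conditioning on both noises gives
\begin{equation}\label{eq:chi}
\chi_u=\E\min\{W,W'\}=1-\tfrac12\,\E|W-W'|~.
\end{equation}
Since $\E[\min\{W,W'\}^2]\le\E[WW']=1$, these minima are uniformly integrable, and we may pass to the limit.

(b) Jensen's inequality, and the bound $\min\{W,W'\}\ge\min\{1,W\}\min\{1,W'\}$, give
\[
\lambda_u^2\le\chi_u\le\lambda_u~.
\]
Restricting the first expectation in (\ref{eq:chi}) to the event that $\eps$ or $\eps'$ equals $\eps^*$, we also get
\[
\chi_u\ge p+p\,\E[W;\eps<\eps^*]\ge p+p\,(\lambda_u-p)~.
\]
Hence $\chi_u\ge p$, and $\lambda(\beta)$ exists and equals $\chi(\beta)$ whenever the latter is $0$, $p$ or $1$. If $0<\chi(\beta)<1$, then $\lambda_u(\beta)$ stays away from $0$ and $1$ as $u\to1$.

In theorem \ref{th:2}, lemma \ref{lem:dom} therefore still applies. The limit in (\ref{eq:Wlim}) is a constant, and by uniform integrability $\chi_u$ tends to the same constant. So (\ref{eq:fg}) holds, and the rest of that proof is unchanged.

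Consider theorem \ref{th:1} with heavy-tailed noise. If $0<\chi<1$ at two points of $B$, then the same holds at all points of $B$ between them, by the monotonicity of $\lambda_u$ and the bounds above. We obtain type I from theorem \ref{th:2}. Otherwise $\chi$ is $0$ or $1$ on a dense set, and H2 holds for $\lambda$.

With light-tailed noise, H2 again holds for $\lambda$ if $\chi=p$ on $B$. Otherwise $\liminf\lambda_u>p$ at some loading, so (\ref{eq:OL}) holds. We repeat the proof of lemma \ref{lem:light}(ii) along a sequence $\beta_k\to\infty$ in $B$. By (\ref{eq:chi}), equation (\ref{eq:heq}) becomes
\[
\E\,|h(t-s\eps)-h(t-s\eps')|=2\,[1-\chi(1/s)]\,m_s(t)~.
\]
By Jensen's inequality, the left side is at least $\E|h(t-s\eps)-m_s(t)|$, which is all that the Lipschitz bound needs. The computation of the derivative is the same, with $\E|\eps-\eps'|$ in place of $\E|\eps-\E\eps|$. Hence $\bF\in{\cal L}(\gamma)$ for some $\gamma\ge0$, and lemma \ref{lem:breiman} gives type II or III. $\square$

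\end{document}
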